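# Combining marginal models without a junction tree

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider combining marginal tables of $n$ finite-valued variables, assuming neither positivity nor the existence of a joint distribution. Suppose that the tables of order $r$, where $4k\le r<n$, agree on their overlaps. Suppose also that every set of $4k+1$ variables is halved by a separator of at most $k$ variables which is valid throughout the tables. We prove that the tables of order $r-k$ are then marginals of one joint distribution, which is decomposable with cliques of size $O(k\log(n/k)/\log\log(n/k))$ as $n/k$ grows. If the numbers of levels are unrestricted, then a halving condition is necessary, up to a constant factor, for separators to guarantee a joint distribution, and the bound on the cliques has the right order for every $k\ge2$. For such variables, under the exponential time hypothesis, $\log n/\log\log n$ is also the best order of clique size attainable in polynomial time when a model with cliques of size three is known to exist.

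*Key words and phrases.* conditional independence, decomposable model, junction tree, marginal problem, separator, structural zero.

## 1 Introduction

Kim (n.d.) studied how the graphs of marginal models may be assembled into a graph for all the variables, with their separators as a guide. He assumes that a joint distribution exists, that it is decomposable, and that each marginal graph is the one induced by separation in the joint graph. His closing section raises the situation where a model is available for every set of at most $r$ variables. We take up that situation without the three assumptions. When do the separators seen in the marginals guarantee a joint model, and how large must its cliques be?

Two examples with fair binary variables show the difficulties. First take three two-way tables which say, respectively, that

$$X_1=X_2,\qquad X_2=X_3,\qquad X_1\neq X_3 .$$

They agree on their overlaps, but no joint distribution has them as marginals. The classical remedy is a junction tree: consistent tables on the cliques of a decomposable graph always have a joint distribution [Vorob'ev (1962); Dawid and Lauritzen (1993)].

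Next take $X_1=X_2=X_3$. This distribution belongs to the models $[12][23]$ and $[13][23]$, but not to the model $[1][23]$ formed from their common edges. Thus, when some cells are empty, the valid separators need not fit in any one graph. A junction tree built from them cannot be taken for granted.

We will show that a joint distribution can be obtained without one. Put $\lambda(x)=\log x/\log\log x$ for $x\ge16$, with natural logarithms, and $\lambda(x)=\lambda(16)$ for $x<16$. All variables are finite-valued and all tables are exact. In the negative results the numbers of levels may grow with $n$.

**(a)** A model defined by separators has a *halving number* $\kappa$, the number of nodes needed to halve an arbitrary set of nodes. If consistent tables of order $r\ge4\kappa$ each fit the model, then those of order $r-\kappa$ have a joint distribution. For $2\le r<\kappa$, even the two-way tables may have none (Theorems 3.2 and 3.3).

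**(b)** The model lies in a decomposable model with cliques of size $O(\kappa\lambda(n/\kappa))$, and this order is best possible (Theorems 4.2 and 6.2). In particular, tables of order 8 can certify the existence of a joint distribution all of whose junction trees have cliques of size $\Omega(\lambda(n))$.

**(c)** Suppose that a decomposable model with cliques of a fixed size $k\ge3$ is known to hold. From the tables of order $4k$, one with cliques of size $O(\lambda(n))$ can be found in polynomial time. Under the exponential time hypothesis, size $o(\lambda(n))$ cannot be guaranteed (Corollary 4.4 and Theorem 6.3).

For separation in a single graph, the halving number is within a constant factor of the smallest clique size of a triangulation [Robertson and Seymour (1986); Reed (1992)]. In that case (a) reduces in essence to the junction tree theorem and to a parity construction [Tseitin (1968); Atserias, Bulatov and Dalmau (2007)]. The closest precedent for (b) concerns strongly connected sets of directed graphs. There Amiri et al. (2015) showed that the analogue of the clique size is not bounded by any function of the analogue of $\kappa$. Repeated bisection, as in Bodlaender et al. (1995), gives the upper bound $O(\kappa\log n)$. Result (b) improves this bound and determines the true order for general systems of separators.

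As for (c), trees are found by the method of Chow and Liu (1968). Maximum likelihood with larger cliques is NP-hard for arbitrary data [Srebro (2003)]. When the model holds, junction trees with the original clique size can be learned under a strong connectivity assumption [Narasimhan and Bilmes (2004); Chechetka and Guestrin (2007)], or when the independences are exactly those of a graph [Korhonen, Fomin and Parviainen (2024)]. Result (c) gives the cost of dropping such assumptions.

Section 2 sets out the notation. Section 3 constructs the joint distribution, and Section 4 constructs its graph. Section 5 looks at some simple models, and Section 6 uses larger ones to prove the lower bounds. Section 7 discusses the scope of the results. Graphical terms and one long proof are placed in the appendices.

## 2 Preliminaries

Let $V$ be a set of $n$ nodes, each node $v$ carrying a variable $X_v$ with finitely many levels. A *table* on $A\subseteq V$ is a distribution of $\mathbf X_A$. A *family of order $r$* consists of tables $\mu_A$, $|A|\le r$, such that $\mu_B$ is a marginal of $\mu_A$ whenever $B\subseteq A$. We write $\mu(x_A)$ for $\mu_A(x_A)$. Conditional probabilities given an event of probability zero are set to zero.

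For a graph $\mathcal G$, we denote by $M(\mathcal G)$ the distributions that are globally Markov with respect to $\mathcal G$, and by $\omega(\mathcal G)$ the size of its largest clique.

A *separation* is a pair $(S,\pi)$, where $S\subseteq V$ and $\pi$ is a partition of $V\setminus S$ into *blocks*. A table $Q$ on $A\supseteq S$ *obeys* $(S,\pi)$ if the vectors $\mathbf X_{A\cap D}$, $D\in\pi$, are mutually independent given $\mathbf X_S$. Equivalently, $Q$ is a product of nonnegative functions each involving only $S$ and one block. In that case, for $S\subseteq T\subseteq A$ and $Q(x_T)>0$,

$$
\begin{aligned}
Q(x_{A\setminus T}\mid x_T)&=\prod_{D\in\pi}Q(x_{(A\cap D)\setminus T}\mid x_T),\\
Q(x_{(A\cap D)\setminus T}\mid x_T)&=Q(x_{(A\cap D)\setminus T}\mid x_{S\cup(T\cap D)}).
\end{aligned}\tag{1}
$$

A family obeys $(S,\pi)$ if all its tables on supersets of $S$ do. A set $\mathcal S$ of separations is called a *system*, and $M(\mathcal S)$ is the set of joint distributions that obey all its members.

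**Definition 2.1.** *Let $k\ge1$. A system $\mathcal S$ is* $k$-balanced *if*

*(i) $|S|\le k$ for every $(S,\pi)\in\mathcal S$;*

*(ii) for every set $W$ of $4k+1$ nodes, some $(S,\pi)\in\mathcal S$ has $|W\cap D|\le2k$ for all $D\in\pi$.*

For instance, let $\mathcal G$ be decomposable with $\omega(\mathcal G)\le k$. Pair each clique $C$ with the connectivity components of $\mathcal G-C$. The resulting *clique system* is $k$-balanced by (A2) of Appendix A. In a general $k$-balanced system the separations may cross one another freely.

Since no graph is available, we need a substitute for connectedness.

**Definition 2.2.** *A nonempty set $U\subseteq V$ is* cohesive *for $\mathcal S$ if, for every $(S,\pi)\in\mathcal S$ with $S\cap U=\emptyset$, it lies in one block of $\pi$. The* components *of a set are its maximal cohesive subsets. A set $Z$* halves *a set $Y$ if each component of $V\setminus Z$ contains at most $|Y|/2$ nodes of $Y$. The* halving number *$\kappa(\mathcal S)$ is the least $s$ such that every $Y\subseteq V$ is halved by a set of at most $s$ nodes.*

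Single nodes are cohesive, and so is the union of two intersecting cohesive sets. Hence the components of a set partition it. When $Y$ is fixed and $Z$ does not halve it, we write $\beta(Z)$ for the unique component of $V\setminus Z$ that contains more than half of $Y$. Any cohesive set which avoids $Z$ and contains more than half of $Y$ lies in $\beta(Z)$. In particular, $\beta(Z')\subseteq\beta(Z)$ if $Z\subseteq Z'$ and both are defined.

The next lemma is the probabilistic form of the dependency basis of Beeri (1980); see also Geiger and Pearl (1993).

**Lemma 2.3.** *Let $Z\subseteq V$. Under every $P\in M(\mathcal S)$, the components of $V\setminus Z$ are mutually independent given $\mathbf X_Z$. They can be computed in time polynomial in $n$ and $|\mathcal S|$.*

**Proof:** Start with $V\setminus Z$ as a single part. We refine this partition while keeping two properties: the parts are independent given $\mathbf X_Z$, and each cohesive subset of $V\setminus Z$ lies in one part.

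If a part $A$ is not cohesive, take $(S,\pi)\in\mathcal S$ such that $A$ avoids $S$ and meets at least two blocks. Replace $A$ by the nonempty sets $A\cap D$, $D\in\pi$. By (1), these sets are independent given $\mathbf X_{V\setminus A}$. The law of $\mathbf X_A$ given $\mathbf X_{V\setminus A}$ equals its law given $\mathbf X_Z$, so the first property is kept. The second is kept by the definition of cohesion. After fewer than $n$ steps all parts are cohesive, and they are then the components. □

The following lemma adapts an argument of Reed (1992) and Johnson et al. (2001).

**Lemma 2.4.** *If $\mathcal S$ is $k$-balanced, then $\kappa(\mathcal S)\le4k+1$.*

**Proof:** Suppose that no set of at most $4k+1$ nodes halves $Y$. Among such sets choose $W$ with $|\beta(W)|$ least and, subject to this, with $|W|$ least. Then $|W|=4k+1$, for otherwise we could shrink $\beta(W)$ by adding one of its nodes to $W$.

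Take $(S,\pi)$ for $W$ as in Definition 2.1, and put $W'=S\cup(W\cap\beta(S))$. Since $\beta(S)$ lies in a block, $|W'|\le3k$. The set $\beta(W')$ lies in $\beta(S)$ and avoids $W'$, so it avoids $W$. Thus $\beta(W')\subseteq\beta(W)$, contrary to the choice of $W$. □

## 3 Tables, separations, and joint distribution

We build the joint distribution by raising the order of the family one step at a time. A larger table is cut along a separation and assembled from smaller ones. The main point is that the result does not depend on which separation is used.

**Lemma 3.1.** *Let $\mathcal S$ be $k$-balanced and $4k\le m<n$. If a family $\mu$ of order $m$ obeys $\mathcal S$, then there is a family $\nu$ of order $m+1$ which obeys $\mathcal S$ and satisfies $\nu_Y=\mu_Y$ for $|Y|\le m-k$. If the tables of $\mu$ are strictly positive, so are those of $\nu$.*

**Proof:** Say that $\sigma=(S,\pi)\in\mathcal S$ *suits* $Y$ if $|Y\cap D|\le m-2k$ for all $D\in\pi$. If $|Y|=m+1$, apply Definition 2.1 to $4k+1$ nodes of $Y$. Each block misses at least $2k+1$ of them, so the separation obtained suits $Y$ and all its subsets. Hence every set of at most $m+1$ nodes is suited by some member of $\mathcal S$.

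Let $\sigma$ suit $Y$. For $T\supseteq S$ with $|T|\le2k$, define a table on $Y\cup T$ by

$$Q^\sigma_{Y,T}(x)=\mu(x_T)\prod_{D\in\pi}\mu(x_{(Y\cap D)\setminus T}\mid x_T).\tag{2}$$

This uses only the tables on $T$ and on the sets $(Y\cap D)\cup T$, which have at most $m$ nodes. They obey $\sigma$, so (1) gives

$$Q^\sigma_{Y,T}(x)=\mu(x_S)\prod_{D\in\pi}\mu(x_{(Y\cup T)\cap D}\mid x_S).\tag{3}$$

Both sides vanish when $\mu(x_T)=0$. Summing (3) over the variables in $T\setminus(Y\cup S)$ yields $Q^\sigma_{Y,S}$. Therefore the marginal of $Q^\sigma_{Y,T}$ on $Y$ does not depend on $T$. Call it $\nu^\sigma_Y$.

Now let $\sigma'=(S',\pi')$ be any member of $\mathcal S$, and take $T=S\cup S'$. The tables used in (2) also obey $\sigma'$. By the first line of (1),

$$Q^\sigma_{Y,T}(x)=\mu(x_T)\prod_{D\in\pi}\ \prod_{D'\in\pi'}\mu(x_{Y\cap D\cap D'}\mid x_T).\tag{4}$$

We draw two conclusions from (4). First, its right side is symmetric in $\sigma$ and $\sigma'$. So $\nu^\sigma_Y=\nu^{\sigma'}_Y$ when both suit $Y$, and we may write $\nu_Y$.

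Second, $Q^\sigma_{Y,T}$ obeys $\sigma'$, whether or not $\sigma'$ suits $Y$. Indeed, $\mu(x_T)$ factorizes along $\sigma'$. By the second line of (1), the factor indexed by $(D,D')$ may be replaced by $\mu(x_{Y\cap D\cap D'}\mid x_{S'\cup(T\cap D')})$, which involves only $S'\cup D'$. Consequently $\nu_Y$ obeys $\sigma'$ whenever $S'\subseteq Y$.

If $Y'\subseteq Y$, then $\sigma$ suits $Y'$ and $Q^\sigma_{Y',S}$ is a marginal of $Q^\sigma_{Y,S}$. Thus the tables $\nu_Y$, $|Y|\le m+1$, form a family. If $|Y|\le m-k$, then $\mu_{Y\cup S}$ exists and obeys $\sigma$. It therefore equals $Q^\sigma_{Y,S}$, and $\nu_Y=\mu_Y$. Positivity is clear from (2). □

**Theorem 3.2.** *Let $\mathcal S$ be $k$-balanced and $4k\le r<n$. For every family $\mu$ of order $r$ that obeys $\mathcal S$, there is exactly one $P\in M(\mathcal S)$ such that*

$$P_A=\mu_A\qquad\text{for all } |A|\le r-k .$$

*If the tables are strictly positive, so is $P$.*

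**Proof:** For existence and positivity, apply Lemma 3.1 with $m=r,\dots,n-1$. No step changes a table of order at most $r-k$.

For uniqueness, let $P\in M(\mathcal S)$ and $|Y|\ge4k+1$. Some $(S,\pi)\in\mathcal S$ has $|Y\cap D|\le|Y|-2k-1$ for all $D$. So $P_{Y\cup S}$, and hence $P_Y$, is determined by the marginals on the sets $(Y\cap D)\cup S$, which have at most $|Y|-k-1$ nodes. By induction on $|Y|$, the distribution $P$ is determined by its marginals of order $3k\le r-k$. □

The theorem has a converse. Call a family *admissible* for $\mathcal S$ if each of its tables, taken alone, is a marginal of some member of $M(\mathcal S)$.

**Theorem 3.3.** *Let $\mathcal S$ be any system, with halving number $\kappa$, and let $2\le r<n$.*

*(i) If $r\ge4\kappa$, then for every admissible family of order $r$, the tables of order at most $r-\kappa$ are marginals of one joint distribution.*

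*(ii) If $r<\kappa$, then for suitable finite sets of levels there is an admissible family of order $r$ whose two-way tables are not the marginals of any joint distribution.*

**Proof:** (i) Pair each set $Z$ of at most $\kappa$ nodes with the components of $V\setminus Z$. This gives a $\kappa$-balanced system. Admissible families obey it by Lemma 2.3, so Theorem 3.2 applies.

(ii) We adapt Tseitin's parity construction. Fix a set $Y$ that is not halved by any set of at most $r$ nodes, so that $\beta(A)$ is defined for $|A|\le r$.

For each cohesive set $U$ and each pair of distinct nodes $u,v\in U$, introduce a *link* $e=(U,\{u,v\})$. Its *ends* are $u$ and $v$, and it is *seen* by all the nodes of $U$. Each link carries a bit $\xi_e$, and $X_v$ is the list of the bits seen by $v$. Let $d_v(\xi)$ be the sum modulo 2 of the bits on the links that end at $v$. It is a function of $X_v$, and

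$$\sum_{v\in V}d_v(\xi)=0 \pmod 2.\tag{5}$$

Fix $z_0\in\beta(\emptyset)$. For $z\in\beta(\emptyset)$, let $\Xi^z$ be the set of solutions of

$$d_v(\xi)=1_{\{v=z_0\}}+1_{\{v=z\}}\pmod 2,\qquad v\in V .$$

It is nonempty: use the zero vector if $z=z_0$, and otherwise put a single 1 on the link $(\beta(\emptyset),\{z_0,z\})$. Let $P^z$ be the law of $\mathbf X_V$ when $\xi$ is uniform on $\Xi^z$.

We claim that $P^z\in M(\mathcal S)$. Take $(S,\pi)\in\mathcal S$ and fix the bits seen by $S$. Every other link has its set $U$ inside one block, so the remaining bits fall into groups indexed by the blocks. For $v\in D$, the variable $X_v$ and the equation at $v$ involve only fixed bits and the group of $D$. The equations at nodes of $S$ involve only fixed bits. Hence the blocks are conditionally independent.

Let $|A|\le r$, and let $z,z'$ be distinct nodes of $\beta(A)$. Changing the bit on the link $(\beta(A),\{z,z'\})$ is a bijection from $\Xi^z$ to $\Xi^{z'}$, and no node of $A$ sees this link. So we may define

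$$\mu_A=P^z_A\qquad\text{for any } z\in\beta(A).$$

Since $\beta(A)\subseteq\beta(B)$ for $B\subseteq A$, these tables form an admissible family.

Suppose that a joint distribution has the two-way tables of $\mu$, and take a cell of positive probability. In this cell any two nodes agree on the bits that both see, so the cell defines a vector $\xi$. Since $v\notin\beta(\{v\})$, the one-way table at $v$ forces $d_v(\xi)=1_{\{v=z_0\}}$. This contradicts (5). □

Thus the halving number determines, within a constant factor, the order of the marginals needed for combination.

## 4 Combined model structures

We next look for a decomposable graph for the combined distribution. Repeated bisection adds $\kappa$ nodes to the cliques each time a set is halved. We will instead divide the size of a set by a large number $t$ while still adding only $O(\kappa)$ nodes. The obstacle is that a separator for one piece may have to use nodes lying in other pieces. The following lemma shows that these nodes can be spread out evenly. Its two phases resemble the division of planar graphs in Frederickson (1987).

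**Lemma 4.1.** *Let $\kappa(\mathcal S)\le s$, $t\ge2$ and $\emptyset\ne A\subseteq V$. There is $T\subseteq A$ with $|T|\le8st$ such that each component $C$ of $A\setminus T$ satisfies the following:*

*(i) $|C|\le|A|/t$;*

*(ii) $C$ is a component of $A\setminus T_C$ for some $T_C\subseteq T$ with $|T_C|\le12s$.*

**Proof:** We maintain a set $T\subseteq A$ and disjoint subsets of $A$, called *pieces*, which cover $A\setminus T$. Each piece $B$ is a component of $A\setminus W_B$ for some $W_B\subseteq T$ with $|W_B|\le4s$. A piece may contain nodes of $T$. At the start, $T$ is empty and the pieces are the components of $A$.

To *split* a piece $B$ along a set $Y\subseteq B$, take a set of at most $s$ nodes that halves $Y$ and another that halves $W_B$. Let $Z$ be the part of their union that lies in $A$. Each component of $A\setminus Z$ then contains at most half of $Y$ and at most half of $W_B$. Add $Z$ to $T$, and replace $B$ by the components of $B\setminus Z$. The other pieces are unchanged.

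For a new piece $B'$, let $D$ be the component of $A\setminus Z$ that contains it, and put

$$W_{B'}=Z\cup(W_B\cap D).$$

This is a subset of $T$ with at most $4s$ nodes. Let $U\supseteq B'$ be a cohesive subset of $A\setminus W_{B'}$. It avoids $Z$, so it lies in $D$. It therefore avoids $W_B$, so it lies in $B$. Hence $U=B'$, and $B'$ is a component of $A\setminus W_{B'}$, as required.

*First phase.* Put $\theta=|A|/t$. While some piece $B$ has more than $\theta$ nodes, split it along $Y=B$.

A piece of size $b>\theta$ causes at most $2b/\theta-1$ splits in all. This follows by induction on $b$. According as none, one, or at least two of the new pieces exceed $\theta$, the number of splits is at most $1$, $\;1+(b/\theta-1)$, or $1+(2b/\theta-2)$. So this phase makes at most $2t$ splits and ends with $|T|\le4st$.

*Second phase.* While some piece $B$ has $|B\cap T|>8s$, split it along $Y=B\cap T$. Consider

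$$\Phi=\sum_{\text{pieces }B}\max\{|B\cap T|-4s,\ 0\},$$

which is at most $4st$ when the phase begins.

Suppose that a piece with $\ell>8s$ nodes of $T$ is split. The new pieces have at most $\ell/2$ nodes of $T$ each and at most $\ell$ together. According as none, one, or at least two of them have more than $4s$, their contribution to $\Phi$ is at most $0$, $\;\ell/2-4s$, or $\ell-8s$. In every case this is at least $4s$ below the old contribution $\ell-4s$. Nodes of $Z$ that fall in other pieces raise $\Phi$ by at most $2s$. So each split lowers $\Phi$ by at least $2s$. The phase makes at most $2t$ splits and ends with $|T|\le8st$.

Finally, let $C$ be a component of $A\setminus T$. It meets some piece $B$ and avoids $W_B$, so it lies in $B$. This gives (i). Put $T_C=W_B\cup(B\cap T)$, a set of at most $12s$ nodes. A cohesive subset of $A\setminus T_C$ containing $C$ lies in $B$, hence avoids $T$, and so equals $C$. This gives (ii). □

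**Theorem 4.2.** *If $\kappa(\mathcal S)\le s$, then there is a decomposable graph $\mathcal H$ on $V$ such that*

$$M(\mathcal S)\subseteq M(\mathcal H)\qquad\text{and}\qquad\omega(\mathcal H)\le45\,s\,\lambda(n/s).$$

*For fixed $s$, it can be found in time polynomial in $n$ and $|\mathcal S|$.*

**Proof:** If $n<16s$, use the complete graph. Otherwise put $x=n/s$ and $t=\lfloor2\sqrt{\log x}\rfloor$.

We generate a rooted tree of pairs $(A,Z)$ in which $A$ is a union of components of $V\setminus Z$. The root is $(V,\emptyset)$. If $|A|\le s$, put $T=A$ and stop. Otherwise take $T$ from Lemma 4.1, and give the pair a child $(C,Z\cup T_C)$ for each component $C$ of $A\setminus T$. A cohesive set that contains $C$ and avoids $Z\cup T_C$ lies in $A$, and so equals $C$. Hence the child is again a pair of the required kind.

The sets $T$ are disjoint and cover $V$. List the pairs with parents before children, and call $Z\cup T$ the *bag* of a pair. The nodes of earlier bags lie outside $A$. Thus each bag meets the earlier ones in $Z$, which lies in the bag of its parent. By (A1), making every bag complete gives a decomposable graph $\mathcal H$ whose cliques are among the bags.

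Let $P\in M(\mathcal S)$. By Lemma 2.3, $\mathbf X_A$ is independent of $\mathbf X_{V\setminus(A\cup Z)}$ given $\mathbf X_Z$. The chain rule therefore gives

$$P(x_V)=\prod_{(A,Z)}P(x_T\mid x_Z),\tag{6}$$

and $P\in M(\mathcal H)$ by (A3).

At depth $d$ we have $|A|\le n/t^d$ and $|Z|\le12sd$. Since $t\ge\sqrt{\log x}$, the depth is at most $2\lambda(x)+1$. Also $t\le2\lambda(x)$ and $\lambda(x)\ge e$. So a bag has at most

$$12s\,(2\lambda(x)+1)+16s\,\lambda(x)\le45\,s\,\lambda(x)$$

nodes. For fixed $s$, halving sets can be found by trying all sets of at most $s$ nodes and using Lemma 2.3. The number of splits is polynomial in $n$. □

Theorem 3.2, Lemma 2.4 and Theorem 4.2, with $s=4k+1\le5k$, now give the main combination result.

**Corollary 4.3.** *Let $\mathcal S$ be $k$-balanced and $4k\le r<n$. There is a decomposable graph $\mathcal H$ with $\omega(\mathcal H)\le225\,k\,\lambda(n/k)$ such that, for every family of order $r$ obeying $\mathcal S$, the tables of order at most $r-k$ are marginals of a member of $M(\mathcal H)$.*

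The system need not be supplied in advance, since it can be read from the tables. That small marginals suffice to verify a separation in a decomposable model was observed by Chechetka and Guestrin (2007).

**Corollary 4.4.** *Fix $k$, and let $n>4k$. Suppose that $P\in M(\mathcal G)$ for an unknown decomposable $\mathcal G$ with $\omega(\mathcal G)\le k$, and that the tables of order $4k$ of $P$ are given exactly, with rational entries. Then a decomposable $\mathcal H$ with $P\in M(\mathcal H)$ and $\omega(\mathcal H)\le45\,k\,\lambda(n/k)$ can be found in polynomial time.*

**Proof:** Let $|S|\le k$. For each table on a set $A\supseteq S$, there is a finest partition of $A\setminus S$ into parts that are independent given $\mathbf X_S$, because the common refinement of two such partitions is another. Compute these partitions and merge overlapping parts. The result is the finest partition $\pi_S$ such that the tables obey $(S,\pi_S)$. Let $\mathcal S$ consist of all these separations.

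Each member of the clique system $\mathcal S_0$ of $\mathcal G$ is refined by a member of $\mathcal S$. Hence $M(\mathcal S)\subseteq M(\mathcal S_0)$, and (A2) shows that $\mathcal S$ is $k$-balanced with $\kappa(\mathcal S)\le k$. Theorem 3.2 gives a member of $M(\mathcal S)$ with the same tables of order $3k$ as $P$. By uniqueness for $\mathcal S_0$, this member is $P$. Now apply Theorem 4.2 with $s=k$. □

## 5 Illustration with simple models

In two simple situations the factor $\lambda$ is not needed.

**Theorem 5.1.** *Let $\mathcal S$ be $k$-balanced and $P\in M(\mathcal S)$. Then $P\in M(\mathcal H)$ for a decomposable $\mathcal H$ with*

*(i) $\omega(\mathcal H)\le5k+1$, if $P$ is strictly positive;*

*(ii) $\omega(\mathcal H)\le4$, if $k=1$.*

**Proof:** (i) Let $\mathcal G$ join $u$ and $v$ when $\{u,v\}$ is cohesive. By Lemma 2.3, $P$ is pairwise Markov for $\mathcal G$, so $P\in M(\mathcal G)$ by (A3). No edge of $\mathcal G$ joins two blocks of a separation in $\mathcal S$.

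We now use the usual recursion for graphs [Reed (1992)]. Starting from $(V,\emptyset)$, consider pairs $(A,Z)$ where $Z$ is the boundary of $A$ in $\mathcal G$ and $|Z|\le3k$. If $|A\cup Z|\le4k+1$, put $T=A$ and stop. Otherwise choose $W$ of size $4k+1$ with $Z\subset W\subseteq A\cup Z$. Take $(S,\pi)$ for $W$ as in Definition 2.1, and put $T=(W\cup S)\cap A$, which is nonempty.

Each connectivity component of $A\setminus T$ lies in a block $D$. Its boundary lies in $Z\cup T$, and also in $(W\cap D)\cup S$, so it has at most $3k$ nodes. The recursion therefore continues with these components. The bags $Z\cup T$ have at most $5k+1$ nodes, and (6) holds as before.

(ii) Call a decomposable graph *thin* if any two cliques share at most one node. The complete graph is thin. Take a thin $\mathcal H$ with $P\in M(\mathcal H)$ and as few edges as possible.

Suppose that a clique $C$ has five or more nodes, and choose $(S,\pi)$ for five of them. Since $|S|\le1$ and $\mathcal H$ is thin, there is $v\in C$ such that either $S\subseteq\{v\}$ or $v$ separates $S$ from $C\setminus\{v\}$. So the law of $\mathbf X_{C\setminus\{v\}}$ given $X_v$ equals its law given $\mathbf X_{S\cup\{v\}}$. Under this law the sets $(C\setminus\{v\})\cap D$, $D\in\pi$, are independent, and at least two of them are nonempty. Substituting this factorization of $P_C$ into the clique factorization of $P$, we may delete the edges between these sets. The graph remains thin, a contradiction. □

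A lower bound must therefore use empty cells and $k\ge2$. The following simple distributions will serve.

Let $\mathcal U$ be a nonempty collection of nonempty proper subsets of $V$. Choose $J$ uniformly from $\mathcal U$ and, independently, a fair sign $\xi=\pm1$. Put

$$X_v=(J,\xi)\ \text{ if } v\in J,\qquad X_v=(J,0)\ \text{ if } v\notin J .$$

The resulting distribution $P^{\mathcal U}$ has $2|\mathcal U|$ nonempty cells.

A graph on $V$ is a *support* of $\mathcal U$ if every $U\in\mathcal U$ induces a connected subgraph [see Buchin et al. (2011)]. We say that $(S,\pi)$ *respects* $\mathcal U$ if $S\neq\emptyset$ and every $U\in\mathcal U$ that avoids $S$ lies in one block.

**Lemma 5.2.** *(i) No other joint distribution has the same two-way tables as $P^{\mathcal U}$.*

*(ii) $P^{\mathcal U}$ obeys every separation that respects $\mathcal U$.*

*(iii) If $P^{\mathcal U}\in M(\mathcal H)$, then $\mathcal H$ is a support of $\mathcal U$. The converse holds for connected $\mathcal H$.*

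**Proof:** (i) The two-way tables force all nodes to show the same $J$, and all nodes of $J$ to show the same sign. The probability of each of the $2|\mathcal U|$ remaining cells appears in the one-way table of a node of $J$.

(ii) The value of $\mathbf X_S$ reveals $J$. If $J$ meets $S$, all variables are then determined. Otherwise only one block remains random.

(iii) Suppose that $U\in\mathcal U$ splits into two nonempty parts with no edge between them. Then $V\setminus U$ separates the parts. But given the value of $\mathbf X_{V\setminus U}$ that signals $J=U$, both parts show the same fair sign. So $P^{\mathcal U}\notin M(\mathcal H)$. The converse follows from (ii), applied to the connectivity components of $\mathcal H-S$ for nonempty $S$. □

## 6 Larger models and lower bounds

Both lower bounds come from one construction. It repeats a colouring problem along the branches of a tree. If the colouring problem has no solution, then either some level already forces a large clique, or a defect occurs at every level of some branch and these defects accumulate.

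**Theorem 6.1.** *Let $F$ be a graph with $f\ge2$ nodes, none isolated, and let $h\ge1$ be an integer. Put $N=(3hf)^{11h}$. In time polynomial in $N$, one can construct a set $V$ of at most $N$ nodes, a collection $\mathcal U$ of $O(N^2)$ nonempty proper subsets of $V$, and a system $\mathcal S$, with the following properties.*

*(i) Every $(S,\pi)\in\mathcal S$ respects $\mathcal U$ and has $|S|\le2$.*

*(ii) For any nonnegative weights on $V$, there is a member of $\mathcal S$ each of whose blocks is a single node or has at most half of the total weight.*

*(iii) If $F$ is 3-colourable, then $\mathcal U$ has a connected decomposable support with cliques of at most three nodes.*

*(iv) If $F$ is not 3-colourable, then every support of $\mathcal U$ has treewidth at least $h$.*

**Proof:** See Appendix B.

**Theorem 6.2.** *Let $k\ge2$ and $n\ge12^{11}k$. There are a $k$-balanced system $\mathcal S^*$ on $n$ nodes and a distribution $P\in M(\mathcal S^*)$, determined by its two-way tables, such that every decomposable $\mathcal H$ with $P\in M(\mathcal H)$ has*

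$$\omega(\mathcal H)>\tfrac1{33}\,k\,\lambda(n/k).$$

**Proof:** Put $x=n/k$ and $p=\lfloor k/2\rfloor\ge k/3$. Let $h\ge1$ be the largest integer with $(12h)^{11h}\le x$. Then

$$12(h+1)\le11h\log(12h)\le\log x<11(h+1)\log(12(h+1)),$$

so $h+1>\lambda(x)/11$. Take $V,\mathcal U,\mathcal S$ from Theorem 6.1, with $F$ the complete graph on four nodes.

Replace each $v\in V$ by a *fibre* of $p$ nodes, and add extra nodes to reach a total of $n$. Let $\mathcal U^*$ consist of all pairs of nodes within a fibre, together with all *transversals* of members of $\mathcal U$. A transversal of $U$ has one node from the fibre of each $v\in U$. Form $\mathcal S^*$ from $\mathcal S$ by replacing nodes with their fibres and making each extra node a block by itself.

The members of $\mathcal S^*$ respect $\mathcal U^*$, and their separators have at most $2p\le k$ nodes. Given a set $W$ of $4k+1$ nodes, weight each $v$ by the number of nodes of $W$ in its fibre. Theorem 6.1(ii) gives a separation with at most $2k$ nodes of $W$ in each block. So $\mathcal S^*$ is $k$-balanced. By Lemma 5.2, $P=P^{\mathcal U^*}$ belongs to $M(\mathcal S^*)$ and is determined by its two-way tables.

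Let $\mathcal H$ be decomposable with $P\in M(\mathcal H)$, and let $\mathcal T$ be a junction tree of $\mathcal H$. Since $\mathcal H$ is a support of $\mathcal U^*$, each fibre is complete. The cliques containing the whole fibre of $v$ thus form a nonempty subtree $\mathcal T_v$. Let $\mathcal G$ be the graph on $V$ that joins $u$ and $v$ when $\mathcal T_u$ and $\mathcal T_v$ meet. Each clique contains at most $\omega(\mathcal H)/p$ whole fibres, so $\mathcal G$ has treewidth at most $\omega(\mathcal H)/p-1$.

We claim that $\mathcal G$ is a support of $\mathcal U$. Suppose that $U\in\mathcal U$ is not connected in $\mathcal G$. Then some edge $CC'$ of $\mathcal T$ lies in none of the subtrees $\mathcal T_v$, $v\in U$, and has at least one of them on each side. For each $v\in U$, choose a node of its fibre outside $C\cap C'$. The resulting transversal avoids the separator $C\cap C'$ and has nodes on both sides of it. It is therefore not connected in $\mathcal H$, a contradiction.

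By Theorem 6.1(iv), $\omega(\mathcal H)\ge p(h+1)>k\lambda(x)/33$. □

Thus Corollary 4.3 has the right order in both $k$ and $n$. By Lemma 2.4, so does Theorem 4.2. A different choice of joint distribution cannot help, since the tables in Theorem 6.2 have only one.

The same order reappears when small cliques are possible but have to be found. We use the following consequence of the exponential time hypothesis: 3-colourability of graphs with $f$ nodes cannot be decided in time $2^{o(f)}$ [Impagliazzo, Paturi and Zane (2001)].

**Theorem 6.3.** *Assume the exponential time hypothesis, and fix $r$. Consider algorithms that receive the tables of order $r$, and also the list of all nonempty cells with their probabilities, of a distribution $P$ of $n$ variables with $O(n^2)$ levels each. It is promised that $P\in M(\mathcal G)$ for some decomposable $\mathcal G$ with $\omega(\mathcal G)\le3$. No deterministic polynomial-time algorithm returns, on all such inputs with $n$ large, a decomposable $\mathcal H$ with*

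$$P\in M(\mathcal H)\qquad\text{and}\qquad\omega(\mathcal H)\le\lambda(n)/34 .$$

**Proof:** Suppose that such an algorithm exists. Given a graph $F$ with $f$ nodes, none isolated, apply Theorem 6.1 with $h=\lceil\sqrt f\,\rceil$. Add nodes lying in no member of $\mathcal U$ until there are $n=(3hf)^{11h}$ nodes. As $f\to\infty$ we have $\lambda(n)/h\to33$, so $\lambda(n)/34\le h$ for large $f$.

Run the algorithm on $P^{\mathcal U}$, stopping it at its time bound. Accept if and only if the output is a decomposable support of $\mathcal U$ with cliques of at most $h$ nodes. The input can be written down, and the output checked, in time polynomial in $n$.

If $F$ is 3-colourable, the promise holds by Theorem 6.1(iii) and Lemma 5.2(iii), with the added nodes attached as leaves. The output is then a support by Lemma 5.2(iii), and we accept. If $F$ is not 3-colourable, we reject by Theorem 6.1(iv). The total time is $n^{O(1)}=2^{O(\sqrt f\log f)}$, a contradiction. □

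## 7 Further discussion and conclusion

The hypothesis of Theorem 3.2 can be checked from marginal model structures alone. Suppose that a graph $\mathcal G_A$ is given for each set $A$ of $r$ nodes. For $|S|\le k$, let $\pi_S$ consist of the connectivity components of the union of the graphs $\mathcal G_A-S$ over $A\supseteq S$. Every family whose tables are Markov for these graphs obeys the separations $(S,\pi_S)$. If this system is $k$-balanced and $4k\le r<n$, then Corollary 4.3 applies. The graphs need not be the marginal structures of any one graph.

The results distinguish two tasks that a junction tree usually performs together. One is to guarantee a joint distribution, and the halving number governs it. The other is to display that distribution by a decomposable graph. For strictly positive tables the two tasks need sets of the same order of size. With structural zeros, the second can need sets larger by a factor of order $\log n/\log\log n$, and never by more.

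There are three limitations. Theorem 3.2 makes no claim about the tables of order above $r-k$. The tables are exact, so sampling error is not treated. Finally, the negative results use variables with many levels, and we do not claim them for a fixed number of levels. It would also be of interest to close the gap between $\kappa$ and $4\kappa$ in Theorem 3.3.

## Appendix A: Graphical terminology

All graphs are undirected. A *clique* is a maximal complete set of nodes. The *boundary* of $A$ is the set of nodes outside $A$ with a neighbour in $A$. We write $\mathcal G-S$ for the graph with the nodes of $S$ deleted. A distribution is *globally Markov* for $\mathcal G$ if $\mathbf X_A$ and $\mathbf X_B$ are independent given $\mathbf X_S$ whenever $S$ separates $A$ from $B$.

A graph is *decomposable* if it has no chordless cycle of length four or more. Its cliques can then be arranged in a *junction tree*, in which the cliques containing any given node form a subtree. For an edge $CC'$ of this tree, $C\cap C'$ separates the remaining nodes on its two sides.

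A *tree decomposition* of a graph assigns to each node a nonempty subtree of some tree, so that adjacent nodes receive intersecting subtrees. The *treewidth* is the least $w$ for which this can be done with at most $w+1$ subtrees through any point. A decomposable $\mathcal G$ has treewidth $\omega(\mathcal G)-1$. A *minor* is obtained by deleting nodes and edges and contracting connected sets.

We use the following standard facts [Lauritzen (1996), Chapters 2 and 3; Robertson and Seymour (1986); Diestel (2017), Chapter 12].

**(A1)** Suppose that each set in a list meets the union of the earlier sets within one earlier set. Making all the sets complete gives a decomposable graph whose cliques are among them.

**(A2)** If $\mathcal G$ is decomposable and $Y\subseteq V$, there is a clique $C$ such that each connectivity component of $\mathcal G-C$ contains at most $|Y|/2$ nodes of $Y$.

**(A3)** A distribution that factorizes over complete sets of $\mathcal G$ belongs to $M(\mathcal G)$. For decomposable $\mathcal G$, a member of $M(\mathcal G)$ is the product of its clique marginals divided by the product of its separator marginals in a junction tree. A strictly positive distribution belongs to $M(\mathcal G)$ if it is *pairwise Markov*, that is, if any two nonadjacent variables are independent given all the others.

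**(A4)** Taking a minor does not increase treewidth. The complete bipartite graph $K_{h,h}$ has treewidth $h$.

## Appendix B: Proof of Theorem 6.1

*A selection problem.* Replace each node of $F$ by $3h$ copies, two copies being adjacent when their originals are. Let $B$ and $E$ be the node set and edge set of the new graph, and put $R=E\times\{1,2,3\}$.

A *demand* is a quadruple $c=(b,e_1,e_2,e_3)$, where $b\in B$ and the $e_i$ are edges at $b$, not necessarily distinct. Put

$$b(c)=b,\qquad R(c)=\{(e_1,1),(e_2,2),(e_3,3)\}.$$

Every element of $R$ lies in some $R(c)$. A *selection* $\phi$ chooses $\phi(c)\in R(c)$ for each demand $c$. Let $\mathcal G_\phi$ be the graph on $B\cup R$ with the edges $\{b(c),\phi(c)\}$. We need two facts.

**(B1)** *If $F$ is 3-colourable, there are a selection $\phi$ and a map $o:R\to B$ with $o(\phi(c))=b(c)$ for all $c$.*

Give each copy the colour of its original. Let $\phi(c)=(e_i,i)$, where $i$ is the colour of $b(c)$. Let $o(e,i)$ be the end of $e$ with colour $i$ if there is one, and either end otherwise.

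**(B2)** *If $F$ is not 3-colourable, every $\mathcal G_\phi$ has treewidth at least $h$.*

Each $b\in B$ has a colour $i$ such that $b$ is adjacent in $\mathcal G_\phi$ to $(e,i)$ for all edges $e$ at $b$. Otherwise we could choose an exception $e_i$ for each $i$, and $\phi$ would have no value at the demand $(b,e_1,e_2,e_3)$. Fix such a colour for each $b$.

Give each node of $F$ a colour shared by at least $h$ of its copies. Two adjacent nodes of $F$ receive the same colour $i$. Take $h$ copies of colour $i$ of each, together with the nodes $(e,i)$ for the edges $e$ between these copies. They contain a subdivision of $K_{h,h}$, and (A4) applies.

*The collection $\mathcal U$.* A *word* is a sequence of at most $2h$ demands, possibly empty. We write $\rho\le\tau$ if $\rho$ is an initial segment of $\tau$, and $\rho<\tau$ if it is a proper one.

For each word $\tau$, take a node $a_\tau$, a copy $B_\tau$ of $B$, and a copy $R_\tau$ of $R$, except that $R_\tau=\emptyset$ when $\tau$ has length $2h$. These nodes make up $V$. Put $N_\tau=\{a_\tau\}\cup B_\tau$, and let $V_\tau$ be the set of all nodes belonging to words $\eta\ge\tau$. For a nonempty word $\tau=\rho c$, let $b_\tau\in B_\rho$ be the copy of $b(c)$, and let $L_\tau\subseteq R_\rho$ be the copy of $R(c)$.

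The collection $\mathcal U$ consists of the pairs

$$\{a_\tau,b\}\quad(b\in B_\tau),\qquad\{b_\tau,a_\tau\}\quad(\tau\text{ nonempty}),\tag{7}$$

and the sets

$$U(\rho,\zeta)=N_\rho\cup\bigcup_{\rho<\eta\le\zeta}L_\eta\qquad(\rho<\zeta).\tag{8}$$

Here $|B|=3hf\ge6$. There are at most $|B|^4$ demands, at most $2|B|^{8h}$ words, and at most $2|B|^2$ nodes for each word. So $|V|\le4|B|^{8h+2}\le N$ and $|\mathcal U|=O(N^2)$.

*Proof of (i).* Choose any $y_\tau\in L_\tau$ for each nonempty word. For the empty word, references to $y_\tau$ and $b_\tau$ are to be omitted, here and below. For $b\in B_\tau$, put

$$V_{\tau,b}=\{b\}\cup\bigcup_{c:\ b_{\tau c}=b}V_{\tau c}.$$

The system $\mathcal S$ has two kinds of members.

1. For each $\tau$, the separator is $\{a_\tau,y_\tau\}$. The blocks are the sets $V_{\tau,b}$, the single nodes of $R_\tau$, and the set of all remaining nodes.
2. For each $\tau$ and $b\in B_\tau$, the separator is $\{b,y_\tau\}$. The blocks are the sets $V_{\tau c}$ with $b_{\tau c}=b$, and the set of all remaining nodes.

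Empty blocks are dropped. The whole construction takes time polynomial in $N$.

Fix a separation of either kind, belonging to $\tau$. Each pair in (7) meets its separator or lies in one block, directly from the definitions. For a set $U=U(\rho,\zeta)$ there are three cases.

- If $\tau<\rho$, then $U$ lies in some $V_{\tau c}$, and so in one block.
- If $\tau=\rho$, then $U$ contains $N_\tau$ and meets the separator.
- Otherwise $N_\rho$ is disjoint from $V_\tau$. If $U$ meets $V_\tau$, then $\tau<\zeta$, which forces $\rho<\tau$ and hence $y_\tau\in L_\tau\subseteq U$. If $U$ misses both $V_\tau$ and the separator, it lies in the block of remaining nodes.

So the separation respects $\mathcal U$.

*Proof of (ii).* We may assume that the total weight is positive. Call a set *heavy* if it has more than half of the weight, and take a longest word $\tau$ with $V_\tau$ heavy. No $V_{\tau c}$ is heavy. If some $V_{\tau,b}$ is heavy, use the separation of the second kind for $\tau$ and $b$. Otherwise use the separation of the first kind for $\tau$. In either case the block of remaining nodes is disjoint from a heavy set. So no block is heavy, except possibly a single node.

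*Proof of (iii).* Take $\phi$ and $o$ from (B1). For $\tau=\rho c$, now let $y_\tau\in L_\tau$ be the copy of $\phi(c)$. Go through the words in order of length, and add the nodes of each word $\tau$ as follows:

1. join $a_\tau$ to $b_\tau$ and $y_\tau$;
2. join each $b\in B_\tau$ to $a_\tau$ and $y_\tau$;
3. join each $z\in R_\tau$ to $y_\tau$ and to the copy of $o(z)$ in $B_\tau$.

The nodes $b_\tau$ and $y_\tau$ are already adjacent, because $o(\phi(c))=b(c)$. So every node after the first is joined to one earlier node or to two adjacent earlier nodes. By (A1), the graph is decomposable with cliques of at most three nodes, and it is connected.

The pairs (7) are edges, so $N_\rho$ is connected. In (8), the first set $L_\eta$ lies in $R_\rho$, and each of its nodes has a neighbour in $B_\rho$. Each later set $L_{\eta c}$ lies in $R_\eta$, and all its nodes are adjacent to $y_\eta\in L_\eta$. Hence $U(\rho,\zeta)$ is connected.

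*Proof of (iv).* Suppose that $F$ is not 3-colourable and that $\mathcal H$ is a support with treewidth below $h$.

Each $V_\tau$ is connected in $\mathcal H$. Indeed, the pairs (7) connect all the sets $N_\rho$ with $\rho\ge\tau$, and each node of such an $R_\rho$ lies in a connected set $U(\rho,\rho c)=N_\rho\cup L_{\rho c}\subseteq V_\tau$.

Let $\rho$ have length below $2h$. We claim that, for some demand $c$, no edge of $\mathcal H$ joins $V_{\rho c}$ to $L_{\rho c}$. Otherwise, for every $c$, select a node of $L_{\rho c}$ with a neighbour in $V_{\rho c}$. This defines a selection $\phi$. The sets $V_{\rho c}$ are connected, and they are disjoint from one another and from $B_\rho\cup R_\rho$. Each is adjacent to $b_{\rho c}$ by (7). Contracting each $V_{\rho c}$ into $b_{\rho c}$ shows that $\mathcal G_\phi$ is a minor of $\mathcal H$. This contradicts (B2) and (A4).

Applying the claim repeatedly, we obtain words $\tau_0<\tau_1<\dots<\tau_{2h}$, with $\tau_i$ of length $i$, such that no edge joins $V_{\tau_i}$ to $L_i:=L_{\tau_i}$ for $i\ge1$. If $i<i'$, then $L_{i'}\subseteq V_{\tau_i}$. So there are no edges between different sets $L_i$.

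For $h<i\le2h$, let $M_i$ be a connectivity component of the subgraph induced by $L_i$. For $0\le j<h$, the set

$$U(\tau_j,\tau_i)=N_{\tau_j}\cup L_{j+1}\cup\dots\cup L_i$$

is connected. No edge joins $M_i$ to the rest of $L_{j+1}\cup\dots\cup L_i$, so $M_i$ has a neighbour in $N_{\tau_j}$. The $h$ sets $N_{\tau_j}$ and the $h$ sets $M_i$ are disjoint and connected. Contracting them gives $K_{h,h}$ as a minor of $\mathcal H$, contrary to (A4). □

## References

Amiri, S.A., Kaiser, Ł., Kreutzer, S., Rabinovich, R. and Siebertz, S. (2015). Graph searching games and width measures for directed graphs, *Proceedings of STACS 2015*, 34-47.

Atserias, A., Bulatov, A. and Dalmau, V. (2007). On the power of $k$-consistency, *Proceedings of ICALP 2007*, 279-290.

Beeri, C. (1980). On the membership problem for functional and multivalued dependencies in relational databases, *ACM Transactions on Database Systems*, **5**, 241-259.

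Bodlaender, H.L., Gilbert, J.R., Hafsteinsson, H. and Kloks, T. (1995). Approximating treewidth, pathwidth, frontsize, and shortest elimination tree, *Journal of Algorithms*, **18**, 238-255.

Buchin, K., van Kreveld, M., Meijer, H., Speckmann, B. and Verbeek, K. (2011). On planar supports for hypergraphs, *Journal of Graph Algorithms and Applications*, **15**, 533-549.

Chechetka, A. and Guestrin, C. (2007). Efficient principled learning of thin junction trees, *Advances in Neural Information Processing Systems*, **20**.

Chow, C.K. and Liu, C.N. (1968). Approximating discrete probability distributions with dependence trees, *IEEE Transactions on Information Theory*, **14**, 462-467.

Dawid, A.P. and Lauritzen, S.L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models, *The Annals of Statistics*, **21**, 1272-1317.

Diestel, R. (2017). *Graph Theory*, 5th ed. Berlin: Springer.

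Frederickson, G.N. (1987). Fast algorithms for shortest paths in planar graphs, with applications, *SIAM Journal on Computing*, **16**, 1004-1022.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models, *The Annals of Statistics*, **21**, 2001-2021.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512-530.

Johnson, T., Robertson, N., Seymour, P.D. and Thomas, R. (2001). Directed tree-width, *Journal of Combinatorial Theory B*, **82**, 138-154.

Kim, S.-H. (n.d.). Combining decomposable model-structures. Manuscript, Korea Advanced Institute of Science and Technology.

Korhonen, T., Fomin, F.V. and Parviainen, P. (2024). Structural perspective on constraint-based learning of Markov networks, arXiv:2403.08562.

Lauritzen, S.L. (1996). *Graphical Models*. Oxford: Clarendon Press.

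Narasimhan, M. and Bilmes, J. (2004). PAC-learning bounded tree-width graphical models, *Proceedings of the Twentieth Conference on Uncertainty in Artificial Intelligence*, arXiv:1207.4151.

Reed, B. (1992). Finding approximate separators and computing tree width quickly, *Proceedings of STOC 1992*, 221-228.

Robertson, N. and Seymour, P.D. (1986). Graph minors. II. Algorithmic aspects of tree-width, *Journal of Algorithms*, **7**, 309-322.

Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks, *Artificial Intelligence*, **143**, 123-138.

Tseitin, G.S. (1968). On the complexity of derivation in propositional calculus, in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 115-125.

Vorob'ev, N.N. (1962). Consistent families of measures and their extensions, *Theory of Probability and Its Applications*, **7**, 147-163.
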